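\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

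\begin{document}

\title{The Complexity of Optimal Quantum State Discrimination,\\ with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In 2018 van Apeldoorn and Gily\'en~\cite{AG18} gave a quantum algorithm for the semidefinite program (SDP) of optimal state discrimination that only needs circuits preparing the states. Its cost is polynomial in the number of states and in their dimension, both of which can be exponential in the circuit size. A recent theorem of Liu~\cite{Liu26} implies that this SDP is $\PSPACE$-hard at inverse-polynomial precision. At the other extreme, two nearly orthogonal states can be hard to tell apart exactly when quantum bit commitments exist~\cite{Yan22,BCQ23}.

We show that at constant precision the general problem is no harder than this special case. From a circuit for an ensemble of arbitrarily many mixed states we compute a single pair of nearly orthogonal states. Any efficient distinguisher for the pair yields an efficient $\eps$-optimal measurement for the ensemble, where efficient means polynomial size with quantum advice. The same holds for optimal decoding of quantum information. For two states, and for Uhlmann transformations at any fidelity, the reduction is polynomial in $1/\eps$ as well. In particular, \emph{any} inverse-polynomial gap between the statistical and the computational distance of two efficiently preparable states implies that commitments exist.

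We also prove, unconditionally, that estimating the optimal value to constant additive error is $\QSZK$-complete. It follows that two-message quantum proof systems with a constant number of answer bits and a constant gap capture exactly $\QSZK$.

Finally we explain why the precision has to be restricted: measurements of size polynomial in $1/\eps$ for all ensembles of four states would imply $\QMA=\PSPACE$.
\end{abstract}

\section{Introduction}

\subsection{State discrimination and decoding}

An \emph{ensemble} is a list of positive semidefinite operators $\varrho_x$, $x\in\{0,1\}^n$, on a register $B$, whose traces sum to one. In \emph{state discrimination} we receive one state drawn from the ensemble and have to name $x$. The best success probability is the value of the SDP
\begin{equation}\label{eq:disc}
\opt=\max\Big\{\sum_x\Tr(E_x\varrho_x)\ :\ \sum_xE_x=I,\ E_x\succeq0\Big\}.
\end{equation}
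The fully quantum version is \emph{decoding}. Let $\rho$ be a state on $AB$, where $A$ has $n$ qubits, and put $d=2^n$. Let $A'$ be a copy of $A$ and $\ket{\Phi}=d^{-1/2}\sum_a\ket{a}\ket{a}$. Then
\begin{equation}\label{eq:dec}
\opt=\max_{\mathcal R}\ \bra{\Phi}(\mathrm{id}_A\otimes\mathcal R)(\rho)\ket{\Phi},
\end{equation}
where $\mathcal R$ ranges over channels from $B$ to $A'$. If $\rho$ is the Choi state of an encoding followed by noise, this is the best entanglement fidelity that error correction can reach. The values \eqref{eq:disc} and \eqref{eq:dec} equal $2^{-H_{\min}(X|B)}$ and $2^{-H_{\min}(A|B)}/d$, respectively~\cite{KRS09}.

A measurement or channel is \emph{$\eps$-optimal} if its objective value is at least $\opt-\eps$. We study two tasks: implementing an $\eps$-optimal solution, and estimating $\opt$.

\paragraph{Notation.} The operator, trace and Hilbert--Schmidt norms are $\nrm{\cdot}$, $\nrm{\cdot}_1$ and $\nrm{\cdot}_2$. A \emph{contraction} is an operator with $\nrm{X}\le1$. We write $\re X=(X+X^\dagger)/2$, and $S$ for von Neumann entropy in bits. We often use $\nrm{XY}_1\le\nrm{X}_2\nrm{Y}_2$ and the Powers--St{\o}rmer inequality $\nrm{\sqrt\rho-\sqrt\sigma}_2^2\le\nrm{\rho-\sigma}_1$. The symbol $C(\eps)$ stands for a quantity that depends only on $\eps$.

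\subsection{Input models \& Subroutines}

\paragraph{Circuit model.} An \emph{instance of size $s$} is a circuit with at most $s$ gates and qubits that prepares a purification $\ket{\psi}_{BAE}$ of $\rho$. For an ensemble, $\rho=\sum_x\ketbra{x}{x}_A\otimes\varrho_x$. This is the quantum state input model of~\cite{AG18} with the oracle replaced by an explicit circuit. We assume nothing about ranks, eigenvalues or priors.

\paragraph{Circuits with advice.} A \emph{circuit with advice of size $t$} has at most $t$ gates from a fixed finite universal set. It acts on its input and on an arbitrary auxiliary state of at most $t$ qubits. Its \emph{advantage} for two states is the absolute difference of its acceptance probabilities on them. This is the usual adversary model in quantum cryptography.

\begin{definition}[EFI pair~\cite{BCQ23}]
An \emph{EFI pair} is a family of states $\xi_{0},\xi_{1}$, indexed by $\lambda\in\mathbb N$ and preparable uniformly in time $\poly(\lambda)$, such that the trace distance is at least $1-2^{-\lambda}$, while every polynomial-size family of circuits with advice has negligible advantage.
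\end{definition}

\noindent Asking only for inverse-polynomial trace distance gives an equivalent notion, by taking tensor powers. EFI pairs exist if and only if quantum bit commitments do~\cite{Yan22,BCQ23}.

\paragraph{Hamiltonian model.} Our algorithms pass through the following representation of a state.

\begin{definition}[Gibbs description]
A \emph{$(\Lambda,\zeta)$-Gibbs description} of a state $\sigma$ is a Hermitian $W$ with $\nrm{W}\le\Lambda$, $\Tr e^{-W}=1$ and $\nrm{e^{-W}-\sigma}_1\le\zeta$. It is accessed through controlled $e^{\pm iW/(2\Lambda)}$ gates.
\end{definition}

\noindent Fix some Gibbs descriptions and let $\Lambda$ also bound the number of qubits. We call an operator \emph{efficient} if, for every $\eta\in(0,1)$, it has an $(\alpha,a,\eta)$-block-encoding~\cite{AG18} with $\alpha\le\poly(\Lambda)$ that uses $\poly(\Lambda/\eta)$ gates, counting the gates above. The polynomials never depend on the instance. The standard closure properties are collected in Appendix~\ref{apx}.

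\subsection{Previous work}

Van Apeldoorn and Gily\'en~\cite[Section~4.2]{AG18} estimate the sum of the success probabilities for $k$ states of dimension $D$ with $\widetilde{\mathcal O}(k^{1.5}\poly(D)/\eps^5)$ calls to the preparation circuits. Their descriptive shadow tomography represents an unknown state by the Hamiltonian of a Gibbs state, an idea on which we build. The pretty good measurement and the Petz map achieve at least $\opt^2$~\cite{BK02}. They can be implemented at a cost that grows with the inverse eigenvalues of the states~\cite{GLMQW22}. For explicit circuits these costs are exponential in general.

Classically, Bayes-optimal decisions about samplable distributions can be approximated efficiently unless one-way functions exist~\cite{IL89}. In particular, any inverse-polynomial gap between statistical and computational distance gives a one-way function~\cite{NR06,BDRV19}. The proofs sample repeatedly from the posterior of one observation, which is impossible for a single quantum state.

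The known quantum results mostly concern tasks that an unbounded party solves almost perfectly. Hardness of inverting statistically verifiable state generators~\cite{KT24,BJ24}, of extrapolating a state from classical data~\cite{QRZ25}, and of Uhlmann transformations and decoding at fidelity close to one~\cite{BEMPQY23} has been tied to commitments. Bostanci et al.~\cite{BEMPQY23} ask whether the fidelity of an Uhlmann instance can be polarized. The XOR lemma of Bostanci, Qian, Spooner and Yuen~\cite{BQSY24} amplifies a weak pair when the computational advantage is sufficiently below the \emph{square} of the trace distance. We know of no earlier reduction that preserves the optimal value up to an arbitrarily small additive error.

For estimation, Watrous~\cite{Wat02} showed that distinguishing large from small trace distance is complete for quantum statistical zero knowledge, $\QSZK$. Comparing entropies is complete as well~\cite{BST10}. Hu and Liu~\cite{HL26} study two-message proof systems with short answers. To our knowledge, containment in $\QSZK$ was known only for two states or for well-separated thresholds~\cite{Wat02,HL26}. Liu~\cite{Liu26} proved that two answer bits already capture $\PSPACE$ when the gap is inverse-polynomial.

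\subsection{Our results}

\begin{itemize}
\item We reduce both SDPs to distinguishing one pair of nearly orthogonal states (Theorem~\ref{thm:main}). The resulting circuit has size $C(\eps)\cdot\poly(s)$ in general, and $\poly(s/\eps)$ for two states. Thus efficient measurements or decoders fall short of the optimum by a constant, on some efficiently preparable family, if and only if EFI pairs exist. For two states an inverse-polynomial shortfall is enough (Theorem~\ref{thm:efi}).

\item The reduction rests on a structural fact. Unless its associated pair is hard to distinguish, an efficiently preparable state is close to the Gibbs state of a Hamiltonian that can be simulated efficiently (Theorem~\ref{thm:gibbs}). We then show how to take polar decompositions of operators $e^{-W'/2}Te^{-W/2}$ in polynomial time, although their singular values range over exponentially many orders of size (Lemma~\ref{lem:sign} and Corollary~\ref{cor:polar}). This also gives Petz maps and Uhlmann transformations at every fidelity.

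\item We show that $\opt$ is within $\eps$ of a fixed linear combination of von Neumann entropies of efficiently preparable states (Theorem~\ref{thm:entropy}). Hence estimating $\opt$ to constant error is $\QSZK$-complete, for any number of states (Theorem~\ref{thm:qszk}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Problem and precision & Implementing a solution & Estimating $\opt$\\\hline
Two states, $\eps=1/\poly$ & hard iff EFI pairs exist (Thm.~\ref{thm:efi}) & not treated here\\\hline
General, $\eps$ constant & hard iff EFI pairs exist (Thm.~\ref{thm:efi}) & $\QSZK$-complete (Thm.~\ref{thm:qszk})\\\hline
General, $\eps=1/\poly$ & hard unless $\QMA=\PSPACE$ & $\PSPACE$-hard\\\hline
\end{tabular}
\caption{The first two rows are new. The last row follows from~\cite{Liu26}, see Section~\ref{sec:lower}.}
\end{table}

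\noindent The measurements and decoders that we obtain use quantum advice, even when the distinguisher does not. We leave open whether the advice can be removed, and we do not optimize $C(\eps)$. The reduction to $\QSZK$ is uniform and needs no assumption.

\section{A framework for the decoding SDP}

This section splits the SDP into subproblems that each live on one scale of eigenvalues, and solves each of them by a formula whose size does not depend on the dimension.

\subsection{A two-operator form of the SDP}

\begin{lemma}\label{lem:discdec}
An ensemble can be converted in polynomial time into a decoding instance with the same value. Any decoder for that instance yields, with $O(n)$ extra gates, a measurement whose success probability is at least the decoder's fidelity.
\end{lemma}
\begin{proof}
Let $\ket{\Phi_x}=(Z^x\otimes I)\ket\Phi$ on $AA''$. Take $\sum_x\ketbra{\Phi_x}{\Phi_x}\otimes\varrho_x$ and give the decoder $A''B$. Guessing $x$ and undoing $Z^x$ on $A''$ has fidelity equal to the success probability. Conversely, prepare $\ket\Phi_{AA''}$, run a decoder on $A''B$, measure $AA'$ in the Bell basis, and answer $x$ on outcome $\Phi_x$. Since $Z^x$ on $A$ commutes with the decoder, this succeeds with probability at least the fidelity.
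\end{proof}

Let $\cH$ and $\cH'$ be the spaces of $B$ and $A'AB$. Let $\cA$ be the algebra of operators $I_{A'}\otimes X$ on $\cH'$. The average $\cP(Y)=\E_p\,pYp^\dagger$ over Pauli operators $p$ on $A'$ is the Hilbert--Schmidt projection onto $\cA$. Call $(U,L)$ \emph{admissible} if, for some register $G$, the maps $U\colon B\to A'G$ and $L=I_{A'}\otimes L_0$ with $L_0\colon AB\to G$ are contractions. For $M\colon\cH\to\cH'$ and $0\preceq R\in\cA$ define
\[
F_{M,R}(U,L)=2\re\Tr(U^\dagger LM)-\Tr(L^\dagger LR),\qquad \val(M,R)=\max_{(U,L)\text{ admissible}}F_{M,R}(U,L).
\]
Maximizing over $U$ gives $2\nrm{LM}_1$ in the first term. So with $\cK=\{T\in\cA:0\preceq T\preceq I\}$,
\begin{equation}\label{eq:valT}
\val(M,R)=\max_{T\in\cK}\ 2\Tr\sqrt{M^\dagger TM}-\Tr(TR).
\end{equation}
The function $F$ is linear in $(M,R)$, and on admissible pairs
\begin{equation}\label{eq:lip}
|F_{M,R}-F_{M',R'}|\le2\nrm{M-M'}_1+\nrm{R-R'}_1.
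\end{equation}
For a decoding instance put $\Gamma=\sum_a\ket{a}_{A'}\ket{a}_A\otimes I_B$ and
\[
R_\rho=\frac{I_{A'}}{d}\otimes\rho,\qquad C_\rho=(I_{A'}\otimes\sqrt\rho)\,\Gamma,\qquad M_\rho=\sqrt{R_\rho}\,C_\rho .
\]
Note that $C_\rho^\dagger C_\rho=\rho_B$. The isometry $C_\rho\rho_B^{-1/2}$ is the dilation of the Petz map.

\begin{lemma}\label{lem:val}
We have $\opt=\val(M_\rho,R_\rho)$. If $(U,L)$ is admissible, then applying any isometry that contains $U$ as a block, and keeping $A'$, has fidelity at least $F_{M_\rho,R_\rho}(U,L)$.
\end{lemma}
\begin{proof}
Let $\hat U=(\bra{\Phi}_{AA'}\otimes I_G)(I_A\otimes U)$, a contraction from $AB$ to $G$. The decoder has fidelity at least $\nrm{\hat U\sqrt\rho}_2^2$, with equality if $U$ is itself an isometry. Expanding $\ket\Phi$ gives $\Tr(U^\dagger LM_\rho)=\Tr(\hat U^\dagger L_0\rho)$, and $\Tr(L^\dagger LR_\rho)=\Tr(L_0^\dagger L_0\rho)$. Hence
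\[
F_{M_\rho,R_\rho}(U,L)=\nrm{\hat U\sqrt\rho}_2^2-\nrm{(\hat U-L_0)\sqrt\rho}_2^2 .
\]
The last term vanishes for $L_0=\hat U$.
\end{proof}

\subsection{Splitting into scales}

The next lemma is in the spirit of IMS localization for Schr\"odinger operators~\cite{Sim83}. Let $P=e^{-W}$ on $\cH$ and $R=e^{-W'}\in\cA$ have unit trace, and let $M=\sqrt R\,V\sqrt P$ for a contraction $V$. Fix a width $w\ge1$. Put $g(v)=\cos(\pi v/2w)$ for $|v|\le w$, and $g(v)=0$ otherwise. Let $h(v)=g(v)e^{-v/2}$. For $u\in\mathbb R$ define
\begin{equation}\label{eq:window}
\begin{aligned}
M_u&=e^{u}g(W'-u)\,M\,g(W-u)=h(W'-u)\,V\,h(W-u),\\
R_u&=e^ug(W'-u)^2R=h(W'-u)^2 .
\end{aligned}
\end{equation}
Let $r_u$ be the number of eigenvalues of $W'$ in $(u-w,u+w)$. For $\theta\in[0,w)$ let $J_\theta=\theta+w\mathbb Z$, so that $\sum_{u\in J_\theta}g(v-u)^2=1$ for all $v$.

\begin{lemma}\label{lem:scales}
\begin{enumerate}[label=(\alph*)]
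\item We have $\nrm{M_u},\nrm{R_u}\le e^w$ and $\sum_{u\in J_\theta}e^{-u}r_u\le2e^w$.
\item If the pairs $(U_u,L_u)$ are admissible, then so is the pair
\[
U=\sum_{u\in J_\theta}\ket{u}\otimes U_u\,g(W-u),\qquad L=\sum_{u\in J_\theta}\ket{u}\otimes L_u\,g(W'-u),
\]
and $F_{M,R}(U,L)=\sum_{u\in J_\theta}e^{-u}F_{M_u,R_u}(U_u,L_u)$.
\item For uniformly random $\theta$,
\[
\val(M,R)-\frac{2\pi}{w}\ \le\ \E_\theta\sum_{u\in J_\theta}e^{-u}\val(M_u,R_u)\ \le\ \val(M,R).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $|h|\le e^{w/2}$. Each eigenvalue $v$ of $W'$ lies in at most two windows, and for those $e^{-u}\le e^we^{-v}$. Part (b) follows from $\sum_ug(v-u)^2=1$ and cyclicity of the trace. It implies the upper bound in (c).

For the lower bound consider the entire function $M(z)=R^{1/2+z}VP^{1/2-z}$. By H\"older's inequality $\nrm{M(z)}_1\le1$ on the strip $|\re z|\le1/2$. Cauchy's estimate bounds its derivative on the imaginary axis by $2$. So $\nrm{M(it)-M}_1\le2|t|$ for real $t$.

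Let $\hat g(t)=\int g(v)e^{-itv}dv$. As $\int g^2=w$, the function $|\hat g(t)|^2/(2\pi w)$ is a probability density, and its second moment is $\frac1w\int(g')^2=(\pi/2w)^2$. Comparing entries in the eigenbases of $W'$ and $W$, Plancherel's theorem gives
\[
\E_\theta\sum_{u\in J_\theta}e^{-u}M_u=\frac1w\int g(W'-u)\,M\,g(W-u)\,du=\E_t\,M(it),
\]
where $t$ has this density. The right-hand side is within $\pi/w$ of $M$ in trace norm. Also $\sum_{u\in J_\theta}e^{-u}R_u=R$. Now evaluate every subproblem at an optimal pair for $(M,R)$ and use~\eqref{eq:lip}.
\end{proof}

\subsection{Solving one scale}

An \emph{expression} is a finite formula built from $M$, $M^\dagger$, $R$ and identity operators. It may use linear combinations, products, $\cP$, and continuous real functions of Hermitian subformulas. It is \emph{polynomial} if it does not use the last operation.

On inputs of norm at most $\kappa$, every expression can be approximated in operator norm, uniformly in the dimension, by polynomial expressions. This follows by induction on the formula: subformulas have bounded norm, Weierstrass' theorem applies on the corresponding interval, and polynomials are Lipschitz on bounded sets of operators.

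\begin{lemma}\label{lem:flat}
For all $\kappa\ge1$ and $\xi>0$ there are expressions $\mathsf U,\mathsf L$ with the following property. Suppose that $\nrm{M},\nrm{R}\le\kappa$, and that $\Pi M=M$ and $\Pi R\Pi=R$ for a projector $\Pi\in\cA$ of rank $r$. Then $U=\mathsf U(M,R)$ and $L=\mathsf L(M,R)$ are admissible, and $F_{M,R}(U,L)\ge\val(M,R)-\xi r$.
\end{lemma}
\begin{proof}
Put $a=\xi/4$ and smooth \eqref{eq:valT} to the concave function
\[
f(T)=2\Tr\big[(M^\dagger TM+a^2)^{1/2}-a\big]-\Tr(TR)\qquad(T\in\cK).
\]
As $M$ has rank at most $r$, we have $\max f\ge\val(M,R)-2ar$. Since $f(\Pi T\Pi)=f(T)$, some maximizer $T_*$ satisfies $\nrm{T_*}_2^2\le r$.

The gradient is $\nabla f(T)=M(M^\dagger TM+a^2)^{-1/2}M^\dagger-R$. A scalar Lipschitz function has the same Lipschitz constant on Hermitian matrices in $\nrm{\cdot}_2$. So $\nabla f$ is $\ell$-Lipschitz on $\cK$ with $\ell=\kappa^4/(2a^3)$.

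Let $\mathrm{clip}(x)=\min(1,\max(0,x))$. The Hilbert--Schmidt projection onto $\cK$ is $\mathrm{clip}\circ\cP$. Projected gradient ascent therefore reads
\[
T_0=0,\qquad T_{j+1}=\mathrm{clip}\big(T_j+\ell^{-1}\cP(\nabla f(T_j))\big),
\]
and each $T_j$ is an expression. The usual analysis~\cite{BT09} gives, for all $T\in\cK$,
\[
f(T)-f(T_{j+1})\le\tfrac\ell2\big(\nrm{T-T_j}_2^2-\nrm{T-T_{j+1}}_2^2\big).
\]
So $f(T_j)$ is non-decreasing, and $f(T_q)\ge\max f-\ell r/(2q)$. Take $q=\lceil\ell/\xi\rceil$ and
\[
L=\sqrt{T_q},\qquad U=\sqrt{T_q}\,M\,(M^\dagger T_qM+a^2)^{-1/2}.
\]
Both are contractions. Since $x/\sqrt{x+a^2}\ge\sqrt{x+a^2}-a$ for $x\ge0$, we get $F_{M,R}(U,L)\ge f(T_q)\ge\val(M,R)-\xi r$.
\end{proof}

\noindent The lemma applies to $(M_u,R_u)$ with $\kappa=e^w$ and $r=r_u$, taking for $\Pi$ the spectral projector of $W'$ on the window.

\section{Implementing near-optimal solutions}

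\subsection{Gibbs descriptions from a distinguisher}\label{sec:gibbs}

Let a circuit of size $s$ prepare a pure state $\psi$ on $m$ qubits, and let $\psi_j$ be its marginal on the first $j$ qubits. We build a pair of states that is computationally indistinguishable whenever some $\psi_j$ looks like a state of larger entropy. The construction is a quantum version of the next-block generator of Haitner, Reingold and Vadhan~\cite{HRV13}. Related uses of quantum pseudoentropy appear in~\cite{KT24,BJ24,CCC25}.

We need the decoupling theorem for unitary 2-designs~\cite{DBWR14,SDTR13}. Combined with the quantum asymptotic equipartition property~\cite{TCR09}, it gives the following.

\begin{lemma}[\cite{DBWR14,SDTR13,TCR09}]\label{lem:decouple}
There is a constant $c_0$ such that the following holds for all $\delta,\kappa\in(0,1/2]$. Let $\Sigma_{CD}$ be a state in which $C$ has $m$ qubits and $S(C|D)\ge\delta$, and let $N\ge c_0m^2\delta^{-2}\log(1/\kappa)$. Apply a uniformly random Clifford unitary to the $C$-registers of $\Sigma^{\otimes N}$, and keep at most $(m+\delta/2)N/2$ of these qubits. On average over the unitary, the kept qubits and the $D$-registers are $\kappa$-close in trace distance to the product of a maximally mixed state and $\Sigma_D^{\otimes N}$.
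\end{lemma}

\paragraph{The pair.} Let $1/\delta\ge2$ and $\lambda$ be integers, and put $K=m-1+2m^2/\delta$. Let $N\ge\lambda$ be a polynomially bounded multiple of $4/\delta$ that is large enough for Lemma~\ref{lem:decouple} with $\kappa=2^{-\lambda}/(3K)$.

Prepare $K$ groups of $N$ copies of $\psi$. Place the $i$th qubits of group $b$ in \emph{column} $b+i-1$. The columns $c=m,\dots,K$ are \emph{full}, with $mN$ qubits each. Apply an independent random Clifford unitary to every full column and keep $\ell=(m+\delta/2)N/2$ of its qubits. Discard everything else. The state $\xi_0$ consists of the descriptions of the unitaries and the kept qubits. The state $\xi_1$ is the same, with the kept qubits replaced by maximally mixed ones.\footnote{Here and in Section~\ref{sec:estimate} we ignore errors from sampling and from the finite gate set. They can be made exponentially small at polynomial cost.}

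\begin{lemma}\label{lem:pair}
The trace distance of $\xi_0$ and $\xi_1$ is at least $1-2^{-\lambda}$. Suppose a circuit with advice of size $t$ has advantage $\gamma\ge2^{-\lambda}$ for them, and put $\gamma'=\gamma/(3KmN)$. Then for every $j$ and every $j$-qubit state $\sigma$ with $S(\sigma)\ge S(\psi_j)+\delta$, some circuit with advice of size $\poly(s,t,\lambda,1/\delta)$ has advantage $\gamma'$ for $\sigma$ and $\psi_j$.
\end{lemma}
\begin{proof}
Fix the unitaries. We keep $n_0=(K-m+1)\ell$ qubits of a pure state on $KmN$ qubits, so their state has rank at most $2^{KmN-n_0}$. The maximally mixed state has weight at most $2^{KmN-2n_0}=2^{-mN}$ on its support. This proves the first claim.

Let $H_c$ be $\xi_0$ with the outputs of the columns after $c$ replaced by maximally mixed qubits. Then $H_K=\xi_0$ and $H_{m-1}=\xi_1$. So for some full column $c$ the distinguisher has advantage $\gamma/K$ for $H_c$ and $H_{c-1}$.

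The columns up to $c$ hold some complete copies of $\psi$, together with $\Psi^{\otimes N}$, where $\Psi=\psi_1\otimes\dots\otimes\psi_m$. Column $c$ consists of the last qubit of each factor of $\Psi^{\otimes N}$. Thus $H_c=\mathcal E(\Psi^{\otimes N})$ and $H_{c-1}=\mathcal F(\Psi^{\otimes N})$ for two polynomial-size channels that differ only in how they treat column $c$.

Let $\sigma_i$ be the marginal of $\sigma$ on the first $i$ qubits, and let
\[
\Sigma=\sigma_1\otimes\dots\otimes\sigma_j\otimes\psi_{j+1}\otimes\dots\otimes\psi_m .
\]
The entropy of the $m$ last qubits of these factors, conditioned on all other qubits, telescopes to
\[
S(\sigma)+S(\psi_m)-S(\psi_j)=S(\sigma)-S(\psi_j)\ge\delta .
\]
By Lemma~\ref{lem:decouple}, $\mathcal E(\Sigma^{\otimes N})$ and $\mathcal F(\Sigma^{\otimes N})$ are $\gamma/(3K)$-close. Hence the distinguisher, preceded by either $\mathcal E$ or $\mathcal F$, has advantage $\gamma/(3K)$ for $\Psi^{\otimes N}$ and $\Sigma^{\otimes N}$. Exchanging the at most $mN$ differing factors one at a time gives advantage $\gamma'$ for some $\psi_i$ and $\sigma_i$ with $i\le j$. The other factors serve as advice.
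\end{proof}

We now collect all these tests in one Hamiltonian. The minimax argument follows the characterization of pseudoentropy by Vadhan and Zheng~\cite{VZ12}; see~\cite{CCLVW17} for quantum minimax arguments of this kind.

\begin{theorem}\label{thm:gibbs}
Suppose a circuit with advice of size $t$ has advantage $\gamma\ge2^{-\lambda}$ for $\xi_0$ and $\xi_1$. Then every $\psi_j$ has a $(\Lambda,\sqrt{2\delta})$-Gibbs description $W$ with $\Lambda=\poly(s,t,\lambda,1/\delta,1/\gamma)$. Controlled $e^{\pm iW/(2\Lambda)}$ can be implemented to diamond-norm error $\eta$ by a circuit with advice of size $\poly(\Lambda/\eta)$.
\end{theorem}
\begin{proof}
Take a universal circuit that reads from its advice a circuit of the size in Lemma~\ref{lem:pair} and runs it. Let $Q$ be its accepting projector. With advice $\nu$ it measures the observable $O_\nu=\Tr_2[Q(I\otimes\nu)]$, which is linear in $\nu$. So the set $\mathcal C=\{\beta O_\nu:0\le\beta\le m/\gamma'\}$ is compact and convex. For $H\in\mathcal C$ and a state $\sigma$, put
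\[
f(H,\sigma)=S(\sigma)-\Tr\big(H(\sigma-\psi_j)\big).
\]
For every $\sigma$ there is an $H$ with $f(H,\sigma)\le S(\psi_j)+\delta$. Indeed, if $S(\sigma)\le S(\psi_j)+\delta$, take $H=0$. Otherwise Lemma~\ref{lem:pair} gives $\nu$ with $\Tr(O_\nu(\sigma-\psi_j))\ge\gamma'$, after flipping the output bit if needed. Then $H=(m/\gamma')O_\nu$ gives $f\le0$.

The function $f$ is affine in $H$ and concave in $\sigma$. By the minimax theorem a single $H=\beta O_\nu$ works for all $\sigma$. With $Z=\Tr2^{-H}$, the Gibbs variational principle yields
\[
\log_2Z+\Tr(H\psi_j)=\max_\sigma f(H,\sigma)\le S(\psi_j)+\delta .
\]
This says that the relative entropy of $\psi_j$ with respect to $2^{-H}/Z$ is at most $\delta$. By Pinsker's inequality $W=H\ln2+\ln Z$ satisfies $\nrm{e^{-W}-\psi_j}_1\le\sqrt{2\delta}$. Also $\nrm{W}=O(m/\gamma')$.

For the simulation we argue as in~\cite{LMR14}. We can apply controlled $e^{i\theta Q}$ by running the universal circuit, applying a phase, and running it backwards. Doing so with a fresh copy of $\nu$, which is then discarded, agrees with controlled $e^{i\theta O_\nu}$ to first order in $\theta$. The error in diamond norm is $O(\theta^2)$. If $\Lambda\ge\beta$, then $O(1/\eta)$ such steps and one phase gate suffice.
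\end{proof}

\subsection{Polar decompositions across all scales}

We cannot block-encode $e^{-W}$ with useful precision, because its eigenvalues are exponentially small. Instead we write the sign function as an integral of resolvents and rescale each resolvent separately. The operator $Y$ below is, up to truncation and an affine change, the spectral shift operator of~\cite{GMN99}.

\begin{lemma}\label{lem:sign}
Let $W$ and $T$ be efficient Hermitian operators with $\Tr e^{-W}=1$ and $\nrm{T}\le1$, and let $\Delta=e^{-W/2}Te^{-W/2}$. For every $\eta\in[1/\poly(\Lambda),1)$ there is an efficient Hermitian contraction $Y$ with $\Tr(Y\Delta)\ge\nrm{\Delta}_1-9\sqrt\eta$.
\end{lemma}
\begin{proof}
Let $\tau=e^{-W}$, let $D$ be the dimension, and put $a=\eta/D$ and $b=1/\eta$. Define
\[
G(\mu)=(\Delta+i\eta\tau+i\mu)^{-1},\qquad Y=\frac2\pi\int_a^b\re G(\mu)\,d\mu .
\]

\emph{Value.} For $\im z\ge0$ the operator $\Delta+z\tau+i\mu$ has imaginary part at least $\mu$. So its inverse is holomorphic in $z$ and bounded by $1/\mu$ on the closed upper half-plane. By the Poisson formula $G(\mu)=\E_t(\Delta_t+i\mu)^{-1}$, where $\Delta_t=\Delta+t\tau$ and $t$ has density $\eta/(\pi(t^2+\eta^2))$. Hence
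\[
Y=\E_t\,f(\Delta_t),\qquad f(x)=\frac2\pi\int_a^b\frac{x}{x^2+\mu^2}\,d\mu .
\]
Integrating over all $\mu>0$ would give the sign of $x$. Therefore $|f|\le1$ and $xf(x)\ge|x|-a-x^2/b$. In particular $Y$ is a contraction.

We have $\nrm{\Delta}_1\le1$. For $|t|\le\sqrt\eta$ this gives $\Tr\Delta_t^2\le4$, and so
\[
\Tr(f(\Delta_t)\Delta)\ge\nrm{\Delta_t}_1-Da-4/b-|t|\ge\nrm{\Delta}_1-2\sqrt\eta-5\eta .
\]
The event $|t|>\sqrt\eta$ has probability at most $\sqrt\eta$, and on it $\Tr(f(\Delta_t)\Delta)\ge\nrm{\Delta}_1-2$. This proves the bound on the value.

\emph{Efficiency.} Put $\mu=e^v$ and
\[
N_0=\sqrt{\frac{\mu}{\tau+\mu}}=\big(1+e^{-(W+v)}\big)^{-1/2},\qquad N_1=\sqrt{\frac{\tau}{\tau+\mu}}=\big(1+e^{W+v}\big)^{-1/2}.
\]
These are bounded $1$-Lipschitz functions of $W+v$, so they are efficient. Conjugating by $(\tau+\mu)^{-1/2}$ shows that
\[
\mu G(\mu)=N_0\big(N_1TN_1+i\eta N_1^2+iN_0^2\big)^{-1}N_0 .
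\]
Since $N_0^2+N_1^2=I$, the bracket has imaginary part at least $\eta$, so its inverse has norm at most $1/\eta$. Hence $\mu G(\mu)$ is efficient. Its derivative in $v$ is $\mu G-i(\mu G)^2$, which has norm at most $2$. Finally $Y=\frac2\pi\int\re(\mu G(\mu))\,dv$, over an interval of length $\ln(D/\eta^2)\le\poly(\Lambda)$. So $Y$ is efficient by Lemma~\ref{lem:calculus}.
\end{proof}

\begin{corollary}\label{cor:polar}
Let $W,W'$ be efficient Hermitian operators with $\Tr e^{-W},\Tr e^{-W'}\le2$, where $W'$ acts on two more qubits than $W$. Let $T$ be efficient with $\nrm{T}\le2$, and let $X=e^{-W'/2}Te^{-W/2}$. For every $\eta\ge1/\poly(\Lambda)$ there is an efficient contraction $K$ with $\re\Tr(K^\dagger X)\ge\nrm{X}_1-\eta$.
\end{corollary}
\begin{proof}
Add two qubits to the smaller register, replacing $W$ by $W\otimes I$ and $T$ by $T\otimes\bra{00}$. Apply Lemma~\ref{lem:sign} to $W'\oplus W$, shifted so that its Gibbs operator has unit trace, and to $\frac12(\ketbra01\otimes T+\ketbra10\otimes T^\dagger)$. Then $\Delta$ is at least $1/20$ times the Hermitian dilation of $X\otimes\bra{00}$. Take for $K$ the off-diagonal block of $Y$, with the two added qubits set to $\ket{00}$.
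\end{proof}

\subsection{The Petz isometry}

Let $\rho_i$ be the marginal of $\rho$ on $B$ and the first $i$ qubits $A_1,\dots,A_i$ of $A$. Thus $\rho_0=\rho_B$ and $\rho_n=\rho$.

\begin{lemma}\label{lem:petz}
Let $W_0,\dots,W_n$ be $(\Lambda,\zeta)$-Gibbs descriptions of $\rho_0,\dots,\rho_n$, with $1/\poly(\Lambda)\le\zeta\le1$. Then there is an efficient contraction $V\colon\cH\to\cH'$ with $\nrm{Ve^{-W_0/2}-C_\rho}_2\le5n\zeta^{1/4}$.
\end{lemma}
\begin{proof}
We add one qubit of $A$ at a time. Let $\Gamma_i=(\ket{00}+\ket{11})_{A_i'A_i}\otimes I$ and $C_i=(I_{A_i'}\otimes\sqrt{\rho_i})\Gamma_i$. Then $C_i^\dagger C_i=\rho_{i-1}$, so $X_i=C_i\sqrt{\rho_{i-1}}$ has trace norm $1$.

Note that $\nrm{(I\otimes Y)\Gamma_i}_2=\nrm{Y}_2$ for every $Y$. With the Powers--St{\o}rmer inequality it follows that $X_i$ is within $2\sqrt\zeta$, in trace norm, of
\[
(I_{A_i'}\otimes e^{-W_i/2})\,\Gamma_i\,e^{-W_{i-1}/2}.
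\]
Corollary~\ref{cor:polar} with $\eta=\sqrt\zeta$ gives an efficient contraction $K_i$ with $\re\Tr(K_i^\dagger X_i)\ge1-5\sqrt\zeta$. Therefore
\[
\nrm{K_i\sqrt{\rho_{i-1}}-C_i}_2^2\le2-2\re\Tr(K_i^\dagger X_i)\le10\sqrt\zeta .
\]
Let $V_0=I$ and $V_i=(I\otimes K_i)V_{i-1}$, where the identity acts on $A_1'\cdots A_{i-1}'$. Let $\Gamma^{(i)}=\Gamma_i\cdots\Gamma_1$ and $C^{(i)}=(I\otimes\sqrt{\rho_i})\Gamma^{(i)}=(I\otimes C_i)\Gamma^{(i-1)}$. Then
\[
V_i\sqrt{\rho_0}-C^{(i)}=(I\otimes K_i)\big(V_{i-1}\sqrt{\rho_0}-C^{(i-1)}\big)+\big(I\otimes(K_i\sqrt{\rho_{i-1}}-C_i)\big)\Gamma^{(i-1)} .
\]
The last term has Hilbert--Schmidt norm at most $\sqrt{10}\,\zeta^{1/4}$. So $V=V_n$ satisfies $\nrm{V\sqrt{\rho_0}-C_\rho}_2\le\sqrt{10}\,n\zeta^{1/4}$. Replacing $\sqrt{\rho_0}$ by $e^{-W_0/2}$ adds at most $\sqrt\zeta$. A product of $n$ efficient contractions is efficient.
\end{proof}

\subsection{The reduction}

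\begin{theorem}\label{thm:main}
Given an instance of size $s$, an accuracy $\eps\in(0,1)$ and $\lambda\in\mathbb N$, one can compute in time $\poly(s,\lambda,1/\eps)$ circuits for two states $\xi_0,\xi_1$ at trace distance at least $1-2^{-\lambda}$, with the following property. Suppose a circuit with advice of size $t$ has advantage $\gamma\ge2^{-\lambda}$ for $\xi_0$ and $\xi_1$. Then an $\eps$-optimal solution of the instance is implemented by a circuit with advice of size
\begin{enumerate}[label=(\alph*)]
\item $\poly(s,t,\lambda,1/\gamma,1/\eps)$, for an ensemble of two states;
\item $C(\eps)\cdot\poly(s,t,\lambda,1/\gamma)$, for an arbitrary ensemble or decoding instance.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (b) we may assume a decoding instance, by Lemma~\ref{lem:discdec}. Order the qubits of $\psi$ as $B,A_1,\dots,A_n,E$. Choose $\delta=(\eps/s)^{O(1)}$ so that $\zeta=\sqrt{2\delta}$ satisfies $5n\zeta^{1/4}\le\eps/100$, and take the pair from Section~\ref{sec:gibbs}. Given a distinguisher, Theorem~\ref{thm:gibbs} provides Gibbs descriptions $W_0,\dots,W_n$, and Lemma~\ref{lem:petz} provides $V$.

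Below we build a circuit that uses the gates $e^{\pm iW_i/(2\Lambda)}$ and loses at most $0.8\eps$. If it has $q$ such gates, we then replace each by its simulation from Theorem~\ref{thm:gibbs}, with error $\eps/(10q)$.

\emph{(a)} Let $\Delta=\varrho_0-\varrho_1$, so that $\opt=(1+\nrm{\Delta}_1)/2$. We have $\Delta=C_\rho^\dagger Z_{A'}C_\rho$. So with $T=V^\dagger Z_{A'}V$,
\[
\nrm{\Delta-e^{-W_0/2}Te^{-W_0/2}}_1\le2\nrm{C_\rho-Ve^{-W_0/2}}_2\le\eps/50 .
\]
Lemma~\ref{lem:sign} now gives an efficient Hermitian contraction $Y$ with
\begin{equation}\label{eq:Y}
\Tr(Y\Delta)\ge\nrm{\Delta}_1-\eps/5 .
\end{equation}
The measurement $(I\pm Y)/2$ succeeds with probability $(1+\Tr(Y\Delta))/2$. A Hadamard test on a $(1,a,\eps/10)$-block-encoding of $Y$ implements it accurately enough.

\emph{(b)} Put $W=W_0$, $W'=I_{A'}\otimes W_n+\ln d$, $R=e^{-W'}$ and $M=\sqrt R\,Ve^{-W/2}$. Then
\[
\nrm{R-R_\rho}_1\le\zeta,\qquad\nrm{M-M_\rho}_1\le\sqrt\zeta+5n\zeta^{1/4}\le\eps/50 .
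\]
By \eqref{eq:lip}, $F_{M,R}$ and $F_{M_\rho,R_\rho}$ differ by at most $\eps/20$.

Take $w=10\pi/\eps$, and fix a $\theta$ for which the sum in Lemma~\ref{lem:scales}(c) is at least its mean. Apply Lemma~\ref{lem:flat} to every $(M_u,R_u)$, $u\in J_\theta$, with $\xi=\e^{-w}\eps/10$. Combine the solutions by Lemma~\ref{lem:scales}(b). By Lemma~\ref{lem:scales}(a) the resulting pair has $F_{M,R}(U,L)\ge\val(M,R)-2\eps/5$. Hence
\[
F_{M_\rho,R_\rho}(U,L)\ge\opt-\eps/2 .
\]
Changing $U$ by $\eps/10$ in operator norm costs at most another $\eps/5$. So by Lemma~\ref{lem:val} it suffices to build a $(1,a,\eps/10)$-block-encoding of $U$.

Replace $\mathsf U$ by a polynomial expression within $\eps/40$ of it. Because $\sum_ug(W-u)^2=I$, this changes $U$ by at most $\eps/40$. Dividing by $1+\eps/40$ makes it a contraction again. The polynomial depends only on $\eps$.

By \eqref{eq:window} and Lemma~\ref{lem:calculus}, the contractions $e^{-w}M_u$ and $e^{-w}R_u$ have $(1,a,\eta)$-block-encodings of size $C(\eps)\poly(\Lambda/\eta)$. The polynomial calls them $C(\eps)$ times and has normalization $C(\eps)$. Only $O(\Lambda)$ values $u\in J_\theta$ have $g(W-u)\ne0$. Summing over these and applying Lemma~\ref{lem:calculus}(iii) gives the block-encoding, of size $C(\eps)\poly(\Lambda)$.
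\end{proof}

\section{Estimating the optimal value}\label{sec:estimate}

Lemmas~\ref{lem:scales} and~\ref{lem:flat} approximate $\opt$ by the trace of a fixed polynomial, integrated over scales. We now show that such integrals occur as Taylor coefficients of entropies.

Assume that $\rho$ has full rank, and write $R=R_\rho$, $P=\rho_B$ and $M=M_\rho$. Regard these as operators on $\cH'\oplus\cH$, and put $\tau=R+P$. Pauli operators on $A'$ are extended by the identity on $\cH$, so they commute with $\tau$. A \emph{letter} is one of $R$, $P$, $pM$ or $(pM)^\dagger$, where $p$ is a product of Pauli operators on $A'$. Letters have two properties that we need.

First, for a letter $X$ the operator $\hat X=\tau^{-1/2}X\tau^{-1/2}$ is a contraction. Second, $X=\Tr_{AE}\ketbra\alpha\beta$, where each of $\alpha,\beta$ is an efficiently preparable purification of $R$ or of $P$. For $X=M$, take $\beta=\psi$ and $\alpha=\Phi\otimes\psi$. Here one half of $\Phi$ is $A'$, and the other half takes the place of $A$ in the register that is traced out.

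Let $\chi_\mu=\tau(\tau+\mu)^{-1}$, and note that
\begin{equation}\label{eq:chi}
\int_0^\infty\Tr\chi_\mu^2\,d\mu=\Tr\tau=2 .
\end{equation}
For $k\ge2$ letters define
\[
J(X_1,\dots,X_k)=\int_0^\infty\Tr\big(\hat X_1\chi_\mu\hat X_2\chi_\mu\cdots\hat X_k\chi_\mu\big)\,d\mu .
\]

\begin{lemma}\label{lem:word}
Fix $k\ge2$ and $z\in(0,1/4]$, and let $\theta$ be uniform over the $2k+1$ multiples of $2\pi/(2k+1)$. From the letters one can compute in polynomial time circuits for states $\omega_\theta$ and $\omega$ such that $|S(\omega_\theta)-S(\omega)|=O(1)$ and
\[
J(X_1,\dots,X_k)=\frac{(-1)^{k-1}\,2k\ln2}{z^k}\ \E_\theta\Big[e^{-ik\theta}\big(S(\omega_\theta)-S(\omega)\big)\Big]+O_k(z).
\]
\end{lemma}
\begin{proof}
Add a register with basis indexed by $j\in\mathbb Z_k$. Put $D=I_k\otimes\tau$ and
\[
T_\theta=\sum_j\Big(e^{i\theta}\ketbra{j}{j+1}\otimes\hat X_j+e^{-i\theta}\ketbra{j+1}{j}\otimes\hat X_j^\dagger\Big),\qquad Z_\theta=\sqrt D\,(I+zT_\theta)\sqrt D .
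\]
Then $\nrm{T_\theta}\le2$ and $\Tr Z_\theta=\Tr D=2k$. Let $\omega_\theta=Z_\theta/2k$ and $\omega=D/2k$.

To prepare $\omega_\theta$, write $X_j=\Tr_{AE}\ketbra{\alpha_j}{\beta_j}$ and $\ket{v_j}=e^{i\theta}\ket{j}\ket{\alpha_j}+\ket{j+1}\ket{\beta_j}$. Then
\[
Z_\theta=z\sum_j\Tr_{AE}\ketbra{v_j}{v_j}+\sum_j\ketbra jj\otimes(a_jR+b_jP)
\]
with known coefficients $a_j,b_j\in[1-2z,1]$. This is a mixture of efficiently preparable states.

For $x\ge0$ we have $\int_0^y\ln(1+x/\mu)\,d\mu=x\ln y+x-x\ln x+o(1)$ as $y\to\infty$. Since $Z_\theta$ and $D$ have equal traces,
\begin{align*}
2k\ln2\,\big(S(\omega_\theta)-S(\omega)\big)&=\int_0^\infty\big[\ln\det(\mu+Z_\theta)-\ln\det(\mu+D)\big]\,d\mu\\
&=\sum_{l\ge2}\frac{(-1)^{l-1}z^l}{l}\int_0^\infty\Tr\big[(T_\theta\,(I_k\otimes\chi_\mu))^l\big]\,d\mu .
\end{align*}
The term $l=1$ vanishes because the diagonal blocks of $T_\theta$ are zero. By \eqref{eq:chi} the $l$th integral is at most $2k\cdot2^l$ in absolute value. This justifies the expansion and bounds the entropy difference.

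The $l$th term is a trigonometric polynomial in $\theta$ of degree at most $l$. Multiplying by $e^{-ik\theta}$ and averaging therefore removes all terms with $l<k$. For $l=k$ it keeps the $k$ walks that go forward once around the cycle, and each of them contributes $J$. The terms with $l>k$ sum to $O_k(z^{k+1})$.
\end{proof}

\begin{theorem}\label{thm:entropy}
For every $\eps>0$ there are rationals $c_1,\dots,c_q$ and a polynomial-time algorithm that maps each instance to circuits for states $\omega_l,\omega_l'$ with
\[
\Big|\opt-\sum_{l=1}^qc_l\big(S(\omega_l)-S(\omega_l')\big)\Big|\le\eps .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:discdec} it suffices to treat decoding. Mixing $\rho$ with a small multiple of the maximally mixed state, we may assume full rank. Then $M=\sqrt R\,V\sqrt P$ for the Petz isometry $V$, so Lemma~\ref{lem:scales} applies. We make a sequence of approximations. Each error can be made smaller than $\eps/10$ by choices that depend only on $\eps$ and on the earlier choices.

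By Lemma~\ref{lem:scales}(c), $\opt$ is close to $\frac1w\int e^{-u}\val(M_u,R_u)\,du$ when $w$ is large. By Lemma~\ref{lem:flat}, $\val(M_u,R_u)$ is within $\xi r_u$ of $F_{M_u,R_u}(\mathsf U,\mathsf L)$. We have $\nrm{M_u}_1,\nrm{R_u}_1\le e^wr_u$. So replacing $\mathsf U^\dagger\mathsf L$ and $\mathsf L^\dagger\mathsf L$ by sufficiently close polynomial expressions costs at most another $\xi r_u$. By Lemma~\ref{lem:scales}(a) these errors integrate to at most $4\xi e^w$.

Expand the polynomials into monomials, and write each $\cP$ as an average over its own random Pauli operator. Substitute $\mu=e^{-u}$ and put $\phi(x)=x\,g(-\ln x)^2$. As the Pauli operators commute with $\tau$, we obtain the real part of a fixed linear combination of terms
\begin{equation}\label{eq:phiword}
\E\int_0^\infty\Tr\big(\hat X_1\phi(\tau/\mu)\cdots\hat X_k\phi(\tau/\mu)\big)\,d\mu,\qquad k\ge1 .
\end{equation}
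Here the letters depend on a constant number of random Pauli operators.

The function $\phi$ is continuous and has compact support in $(0,\infty)$. Hence $\phi(\tau/\mu)=\chi_\mu^2\,\tilde\phi(\chi_\mu)$ for a continuous function $\tilde\phi$ on $[0,1]$. Replace $\tilde\phi$, one factor at a time, by a uniformly close polynomial. By \eqref{eq:chi}, this changes \eqref{eq:phiword} by at most a constant times the uniform error. Inserting $I=\hat R+\hat P$ between adjacent factors $\chi_\mu$ turns the result into a fixed linear combination of terms $\E\,J(X_1,\dots,X_{k'})$ with $k'\ge2$.

Now apply Lemma~\ref{lem:word} with $z$ small. To take the expectation, append the random Pauli labels to both states as a classical register. Their own entropy cancels in the difference. Finally take real parts. Since the entropy differences are bounded, we can round the coefficients to rationals.
\end{proof}

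\begin{theorem}\label{thm:qszk}
Fix $\eps>0$. Given an ensemble or a decoding instance and rationals $a\ge b+\eps$ in $[0,1]$, the problem of deciding whether $\opt\ge a$ or $\opt\le b$ is in $\QSZK$. For $\eps\le1/3$ it is $\QSZK$-complete under many-one reductions.
\end{theorem}
\begin{proof}
Given circuits for $\sigma,\sigma'$ with $|S(\sigma)-S(\sigma')|\ge1/2$, deciding which entropy is larger is in $\QSZK$~\cite{BST10}. Apply Theorem~\ref{thm:entropy} with error $\eps/4$. Exchanging $\omega_l$ and $\omega_l'$ where necessary, assume $c_l\ge0$. Take an integer $N\ge8/\eps$ for which all $Nc_l$ are integers. Let $\sigma=\bigotimes_l\omega_l^{\otimes Nc_l}$. Let $\sigma'$ be $\bigotimes_l(\omega_l')^{\otimes Nc_l}$ together with $\lfloor N(a+b)/2\rfloor$ maximally mixed qubits. Then $S(\sigma)-S(\sigma')\ge1$ if $\opt\ge a$, and $S(\sigma)-S(\sigma')\le-1$ if $\opt\le b$.

For hardness, it is $\QSZK$-hard to decide whether two states have trace distance at least $0.9$ or at most $0.1$~\cite{Wat02}. With equal priors this means $\opt\ge0.95$ or $\opt\le0.55$.
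\end{proof}

\section{Applications}

\subsection{A characterization of quantum commitments}

Consider a family of instances, generated uniformly in time $\poly(\lambda)$. Call it \emph{$\eps(\lambda)$-hard} if every polynomial-size family of circuits with advice fails to be $\eps(\lambda)$-optimal for all sufficiently large $\lambda$.

\begin{theorem}\label{thm:efi}
The following statements are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item EFI pairs exist.
\item Some family of two-state ensembles is $1/q(\lambda)$-hard, for a polynomial $q$.
\item Some family of ensembles is $\eps$-hard, for a constant $\eps>0$.
\item Some family of decoding instances is $\eps$-hard, for a constant $\eps>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
An EFI pair with equal priors is $1/4$-hard, so (1) implies (2) and (3). By Lemma~\ref{lem:discdec}, (3) implies (4).

Assume (2) or (4), and take the pairs of Theorem~\ref{thm:main}. They are uniformly preparable and far apart. If polynomial-size circuits had inverse-polynomial advantage for infinitely many $\lambda$, then the theorem would give near-optimal solutions of polynomial size for those $\lambda$. This contradicts hardness.
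\end{proof}

\noindent For example, two states at trace distance $1/2$ already imply commitments if efficient tests have advantage at most $1/2-1/\lambda$.

\subsection{Uhlmann transformations at any fidelity}

Let circuits prepare pure states $\alpha,\beta$ on $BE$. The task is to maximize $\bra\beta(\mathcal R\otimes\mathrm{id}_E)(\ketbra\alpha\alpha)\ket\beta$ over channels $\mathcal R$ on $B$. By Uhlmann's theorem the optimum is $\nrm{X}_1^2$, where $X=\Tr_E\ketbra\alpha\beta$.

\begin{corollary}
Theorem~\ref{thm:main}(a) also holds for this task.
\end{corollary}
\begin{proof}
We use the correspondence between mapping and distinguishing from~\cite{AAS20,HMY23}. Let $\ket{v_\pm}=\ket0\ket\alpha\pm\ket1\ket\beta$, and take the ensemble $\varrho_\pm=\frac14\Tr_E\ketbra{v_\pm}{v_\pm}$. Then $\Delta=\frac12(\ketbra01\otimes X+\ketbra10\otimes X^\dagger)$. By \eqref{eq:Y} the efficient contraction $K=\bra1Y\ket0$ satisfies
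\[
\re\bra\beta(K\otimes I)\ket\alpha=\Tr(Y\Delta)\ge\nrm{X}_1-\eps/5 .
\]
Apply a $(1,a,\eps/10)$-block-encoding of $K$ and discard its ancillas.
\end{proof}

\noindent So, for circuits with advice, hardness of Uhlmann transformations at any fidelity and by any inverse-polynomial margin implies commitments.

\subsection{Proof systems with short answers}\label{sec:laconic}

Consider a proof system in which the verifier sends a quantum message and the prover returns one of $k$ classical answers. Let $v$ be the maximal acceptance probability. We associate an ensemble with it.

Choose an answer $x$ uniformly. Run the verifier with this answer, leaving its message untouched. If it accepts, output the label $x$ and the message. If it rejects, which happens with some probability $p_{\mathrm{rej}}$, output a fixed state orthogonal to all messages, with a label that is uniform among $k'$ possibilities. Measurements on the message are exactly the prover's strategies, so
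\begin{equation}\label{eq:game}
\opt=\frac vk+\frac{p_{\mathrm{rej}}}{k'} .
\end{equation}

\begin{corollary}
A promise problem has a two-message quantum proof system with $O(1)$ classical answer bits and a constant gap between completeness and soundness if and only if it is in $\QSZK$.
\end{corollary}
\begin{proof}
Take for $k'$ a large constant in \eqref{eq:game} and apply Theorem~\ref{thm:qszk}. The converse is Watrous' protocol with a one-bit answer~\cite{Wat02}.
\end{proof}

\section{Lower bounds at inverse-polynomial precision}\label{sec:lower}

Liu~\cite[Theorem~5.1]{Liu26} proved that every language in $\PSPACE$ has a proof system as in Section~\ref{sec:laconic} with $k=4$, completeness $1$ and soundness $1-1/\poly$. This limits how far our results can be extended.

\begin{corollary}[of~\cite{Liu26}]
Estimating \eqref{eq:disc} to inverse-polynomial error is $\PSPACE$-hard. If every four-state ensemble of size $s$ has an $\eps$-optimal measurement with advice of size $\poly(s/\eps)$, then $\QMA=\PSPACE$.
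\end{corollary}
\begin{proof}
For the first claim take $k'$ exponentially large in \eqref{eq:game}. For the second take $k'=1$, reusing one of the four labels. An $\eps$-optimal measurement then gives a prover that is accepted with probability at least $v-4\eps$. Merlin sends this prover's circuit and advice, and Arthur simulates the protocol. For a sufficiently small inverse-polynomial $\eps$ this is a $\QMA$ proof system with an inverse-polynomial gap.
\end{proof}

\noindent Thus Theorem~\ref{thm:qszk} does not extend to inverse-polynomial $\eps$ unless $\QSZK=\PSPACE$.

\appendix

\section{Operations on efficient operators}\label{apx}

Rectangular operators are made square by padding with ancillas in state $\ket0$. In a family of efficient operators, the same polynomials must work for all members. Each rule below may enlarge the polynomials, so we nest the rules only a bounded number of times. The polynomial expression in Theorem~\ref{thm:main}(b), whose depth depends on $\eps$, is accounted for separately there.

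\begin{lemma}\label{lem:calculus}
\begin{enumerate}[label=(\roman*)]
\item If $X$ and $X'$ are efficient, then so are $X^\dagger$, $XX'$ and $\cP(X)$. So are linear combinations of $\poly(\Lambda)$ efficient operators with coefficients bounded by $\poly(\Lambda)$. So is the integral of a $\poly(\Lambda)$-Lipschitz family of efficient operators over an interval of length $\poly(\Lambda)$.
\item If $H$ is efficient and Hermitian, and $f\colon\mathbb R\to\mathbb R$ has sup norm and Lipschitz constant at most $\poly(\Lambda)$, then $f(H)$ is efficient.
\item An efficient contraction has a $(1,a,\eta)$-block-encoding of size $\poly(\Lambda/\eta)$. A product of $\poly(\Lambda)$ efficient contractions is efficient.
\item The Gibbs descriptions $W$ are efficient. If $X$ is efficient and $\nrm{X^{-1}}\le\poly(\Lambda)$, then $X^{-1}$ is efficient.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Linear combinations and products are~\cite[Lemmas~52 and~53]{GSLW19}. For $\cP$, control the Pauli operators on a uniform superposition of their labels. This costs $O(n)$ gates and keeps the normalization. For an integral use a Riemann sum. It has $\poly(\Lambda/\eta)$ terms, and its total weight is the length of the interval.

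(ii) Let $\alpha$ be the normalization of $H$. By Jackson's theorem, $f$ is $\eta/2$-close on $[-\alpha,\alpha]$ to a polynomial of degree $\poly(\Lambda/\eta)$. By~\cite[Theorem~56]{GSLW19}, a real polynomial of degree $q$ that is bounded by $1/2$ on $[-1,1]$ can be applied to $H/\alpha$ with $O(q)$ calls. An error $\eta'$ in the encoding of $H$ causes an error $O(q\sqrt{\eta'/\alpha})$. Rescale the polynomial and take $\eta'$ polynomially small.

(iii) Uniform singular value amplification~\cite[Theorem~30]{GSLW19} turns an encoding of a contraction $X$ with normalization $\alpha$ into an encoding of $(1-\eta/2)X$ with normalization $1$, using $\poly(\alpha/\eta)$ calls. In a product of such encodings the normalization stays $1$ and the errors add.

(iv) The operator $\sin(W/2\Lambda)$ is a linear combination of the two given gates. On its spectrum $\arcsin$ is $2$-Lipschitz, so (ii) recovers $W$. If $\nrm{X^{-1}}\le c$, then $X^{-1}=f(X^\dagger X)X^\dagger$ with $f(x)=1/\max(x,c^{-2})$.
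\end{proof}

\end{document}
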